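# A note on the optimality of realized variance at exit times from a regular grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether another estimator can improve on the central limit theorem of Vetter and Zwingmann for realized variance at exit times from a grid. The model has deterministic drift, deterministic positive volatility, and compound Poisson jumps whose sizes have a density and a finite variance. If the volatility is only known to be continuous, the second moment of their limit is optimal, including the constant $2/3$ and the jump term. Under any Hölder condition the constant can be lowered. For Hölder exponents $1/4<H<1/2$ the infimum of the achievable constants is the inverse Fisher information $1/I\approx0.577$ of a Brownian exit time. For $0<H<1/4$ it lies strictly between $1/I$ and $2/3$, and it tends to $2/3$ as $H\to0$.

## 1 Introduction

Much of high-frequency statistics revolves around the quadratic variation of a semimartingale $X$. Once an estimator is known to obey a central limit theorem, one would like to know whether its limit is the best possible.

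For equidistant data the limit theory of realized variance is due to Jacod (2008) in great generality. For continuous paths, Clément et al. (2013) and Renault et al. (2017) show that it is efficient. Smoothness of the volatility does not help there. Even for Brownian motion with an unknown constant variance, realized variance is the maximum likelihood estimator.

Limit theorems for endogenous times were obtained by Fukasawa (2010), Fukasawa and Rosenbaum (2012) and Li et al. (2014). Vetter and Zwingmann (2016) added finitely many jumps. They assume that the volatility $\sigma$ is deterministic, positive and continuous, and that $X$ is observed at exit times from a grid of mesh $\epsilon_n$. Their Theorem 3.1 states that realized variance satisfies

$$
\epsilon_n^{-1}\big(RV_n-[X,X]_1\big)\longrightarrow Z_{2/3} \tag{1.1}
$$

stably in law, where

$$
Z_\gamma=\Big(\gamma\int_0^1\sigma_s^2\,ds\Big)^{1/2}N+V,\qquad V=2\sum_{S_p\le1}\Delta X_{S_p}\eta_p .
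$$

Here $S_p$ are the jump times, $N$ is standard normal, and the $\eta_p$ have density $(1-|y|)_+$. This is the Green function which they write as a series. The variables $N,\eta_1,\eta_2,\dots$ are independent of each other and of $X$.

In this scheme the observation times carry information on $\sigma$, and realized variance does little more than count them. Estimators built on the durations have been proposed by Andersen et al. (2009), Nolte et al. (2016) and Li et al. (2018), and the last two papers report gains from parametric duration models. We know of no lower bound which decides whether (1.1) can be improved in its own model.

This note gives the answer for compound Poisson jumps with a density and a finite variance. The rate is always $\epsilon_n$, but the optimal constant depends on the Hölder exponent $H$ of $\sigma$. For merely continuous $\sigma$ it is $2/3$. For every $H>0$ it is smaller, it reaches the parametric value for $1/4<H<1/2$, and it stays above that value for $H<1/4$. We do not find its exact value for $0<H\le1/4$.

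Several ingredients are borrowed. That first-order information bounds can fail for rough nuisance functions, and that the exponent $1/4$ plays a role, goes back to Bickel and Ritov (1988) and Ritov and Bickel (1990). Higher derivatives of the likelihood were used by Bhattacharyya (1946), and for nuisance parameters by Waterman and Lindsay (1996). Priors with matching moments appear in Lepski et al. (1999). The step specific to exit times is the identity (4.5). It shows that short pauses of the clock, placed without any knowledge of the path, form a least favourable perturbation.

Section 2 treats constant volatility and explains the idea. Section 3 states the results, and Section 4 contains the proofs.

## 2 The standard case: Constant volatility

Let $T$ be the exit time of a standard Brownian motion from $[-1,1]$, and let $f$ be its density. With $z=\sqrt{2s}$ we have $Ee^{-sT}=1/\cosh z$, so $ET=1$ and $\operatorname{Var}T=2/3$. The exit side is independent of $T$.

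Apply Jacobi's identity $\sum_{k\ge0}(-1)^k(2k+1)x^{k(k+1)/2}=\prod_{j\ge1}(1-x^j)^3$ to the two classical series for $f$ (see Biane et al., 2001). This gives, for $\operatorname{Re}t>0$,

$$
f(t)=\frac\pi2e^{-\pi^2t/8}\prod_{j\ge1}\big(1-e^{-\pi^2jt}\big)^3=\sqrt{\frac2{\pi t^3}}\,e^{-1/(2t)}\prod_{j\ge1}\big(1-e^{-4j/t}\big)^3. \tag{2.1}
$$

In particular,

$$
f(t-s)\le e^{\pi^2s/8}f(t),\qquad 0\le s<t. \tag{2.2}
$$

Put $f_1(t)=tf(t)$, and extend $f$ and $f_1$ by zero to $t\le0$. The score for a scale parameter is

$$
\ell(t)=\frac{f_1'(t)}{f(t)}=1-\frac{\pi^2t}8+3\sum_{j\ge1}\frac{\pi^2jt}{e^{\pi^2jt}-1}. \tag{2.3}
$$

The function $x/(e^x-1)$ has a positive second derivative, so $\ell''>0$. By (2.1), the functions $\ell,\ell',\ell''$ are bounded by a multiple of $t+t^{-3}$. Integration by parts gives $E\ell(T)=0$ and $E[T\ell(T)]=-1$. As $\ell$ is not affine, the Cauchy–Schwarz inequality yields

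$$
I:=E\ell(T)^2>3/2 .
$$

Numerically $I\approx1.733$, but the proofs do not use this value.

We also need the renewal density $\mathsf r=\sum_{k\ge1}f^{*k}$. Its Laplace transform is

$$
\frac1{\cosh z-1}=\frac1s\prod_{j\ge1}\Big(1+\frac s{2\pi^2j^2}\Big)^{-2}.
$$

Thus $\mathsf r$ is the distribution function of a positive variable with mean $1/6$, that is,

$$
0\le\mathsf r\le1,\qquad\int_0^\infty(1-\mathsf r)=1/6. \tag{2.4}
$$

For $X=\sigma W$ the durations are $\epsilon_n^2\sigma^{-2}T_j$, with independent copies $T_j$ of $T$. The error of realized variance is essentially $\epsilon_n^2\sum(1-T_j)$, which explains the constant $2/3$. The error of the maximum likelihood estimator is essentially $\epsilon_n^2\sum\ell(T_j)/I$, which gives $1/I$.

The rest of this section is heuristic. Likelihood methods rely on the shape of $f$, and oscillations of $\sigma$ on the time scale $\epsilon_n^2$ distort this shape. Their amplitude can be $\epsilon_n^{2H}$, so their effect of order $m$ exceeds the statistical error $\epsilon_n$ when $2mH<1$. If all orders are available, analytic continuation lets small oscillations imitate a complete pause of the process. A suitable mixture of pauses has score $\sum(T_j-1)$, and against such a perturbation nothing beats counting.

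## 3 The nonparametric case: Hölder continuous volatility

On $[0,1]$ let

$$
X_t=\int_0^t\mu_s\,ds+\int_0^t\sqrt{v(s)}\,dW_s+J_t ,
$$

where $\mu$ and $v=\sigma^2>0$ are deterministic and continuous. The process $J$ is compound Poisson with rate $\lambda\ge0$ and is independent of $W$. Its jumps have a density $\varphi$ with a finite second moment. The law of $J$ is fixed throughout. We write $C(v)=\int_0^1v$.

We absorb the grid constant $c$ of Vetter and Zwingmann into the mesh and write $\epsilon_n=n^{-1/2}$. Other null sequences are covered by the same proofs with $n$ replaced by $\epsilon_n^{-2}$. Set $\tau_0=0$, and let $\tau_j$ be the first exit after $\tau_{j-1}$ from the following interval:

- $[X_{\tau_{j-1}}-\epsilon_n,X_{\tau_{j-1}}+\epsilon_n]$, if $X_{\tau_{j-1}}\in\epsilon_n\mathbb Z$;
- the closed grid cell containing $X_{\tau_{j-1}}$, otherwise.

An estimator $\widehat Q_n$ is a measurable function of the pairs $(\tau_j,X_{\tau_j})$ with $\tau_j\le1$.

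For $0<H<1/2$ let $\mathcal V_H$ be the set of positive functions in the Hölder space $C^H[0,1]$, with norm $\|\cdot\|_H$. For $H=0$ we use the continuous functions and the supremum norm. Define $\gamma(H)$ as the infimum of all $\gamma\ge0$ for which some sequence of estimators satisfies

$$
\epsilon_n^{-1}\big(\widehat Q_n-[X,X]_1\big)\longrightarrow Z_\gamma\quad\text{in law} \tag{3.1}
$$

for every $v\in\mathcal V_H$ and every continuous $\mu$.

**Theorem 3.1.** *In this model the following hold.*

*(a) $\gamma(0)=2/3$, and $\gamma(H)\to2/3$ as $H\downarrow0$.*

*(b) $1/I<\gamma(H)<2/3$ for $0<H<1/4$.*

*(c) $\gamma(H)=1/I$ for $1/4<H<1/2$.*

The lower bounds do not need a limit of the form (3.1). To state them, put

$$
R_{n,M}(v)=E_v\Big[\epsilon_n^{-2}\big(\widehat Q_n-[X,X]_1\big)^2\wedge M\Big].
$$

**Theorem 3.2.** *There are universal constants $\kappa_1\le\kappa_2\le\dots$ with $\kappa_1\ge1/I$, $\kappa_2>1/I$ and $\kappa_m\to2/3$ which have the following property. Let $\mu=0$, $H\ge0$ and $2mH<1$, and set*

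$$
r_M(v)=\Big(\frac1{\kappa_mC(v)}+\frac{16\pi^2}M\Big)^{-1}+E\Big[V^2\wedge\frac M4\Big].
$$

*Then every sequence of estimators satisfies:*

*(i) For all $v_0\in\mathcal V_H$, $\rho>0$ and $M>0$,*

$$
\liminf_{n\to\infty}\ \sup_{v\in\mathcal V_H,\ \|v-v_0\|_H\le\rho}R_{n,M}(v)\ge r_M(v_0).
$$

*(ii) For all $v$ outside a meagre subset of $\mathcal V_H$ and all $M\in\mathbb N$, we have $\limsup_nR_{n,M}(v)\ge r_M(v)$.*

The upper bounds hold locally uniformly, so they are not a form of superefficiency.

**Theorem 3.3.** *For every $0<H<1/2$ there are $\gamma<2/3$ and estimators which satisfy (3.1) for every continuous $\mu$ and every $v\in\mathcal V_H$. The convergence persists along any sequence $v_n$ which is bounded in $C^H$ and tends to $v$ uniformly. If $H>1/4$, then $\gamma$ can be taken arbitrarily close to $1/I$.*

**Remark 3.4.**

(i) For $H=0$ every $m$ is allowed. Since $E\eta_p^2=1/6$, letting $M\to\infty$ and then $m\to\infty$ gives the lower bound
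$$\tfrac23C(v)+EV^2=\tfrac23E[X,X]_1=EZ_{2/3}^2 .$$
In this sense both summands in (1.1) are optimal. Part (ii) rules out even a pointwise improvement over the whole model.

(ii) The lower bounds carry over to any larger model, for instance one with stochastic volatility or infinitely many jumps. The density $\varphi$ matters, because jumps of one known size could simply be counted.

(iii) By (a) and (b), the function $\gamma(H)$ takes infinitely many values. We expect steps at the points $H=1/(2m)$, but we do not prove this. We also leave open whether $\gamma(1/4)=1/I$.

## 4 Appendix: Proofs

The constant $K$ may change from line to line. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(f\,dt)$.

### 4.1 Perturbations of a renewal process

Let $\mathsf P$ be the law of the stationary renewal process $(t_j)_{j\in\mathbb Z}$ whose spacings $T_j=t_j-t_{j-1}$ have density $f$. The norm of $L^q(\mathsf P)$ is $\|\cdot\|_q$. For a functional $\xi$ of the points, $\xi_x$ is its value at the shifted points $(t_j-x)$. Put $\mathcal J_a=\{j:[t_{j-1},t_j]\cap[0,a]\ne\emptyset\}$.

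Let $\mathcal D$ be the set of smooth functions $0\le g\le1$ with compact support in $(0,\infty)$. For $h=\theta g$ with $g\in\mathcal D$ and complex $|\theta|<1$, define

$$
\Lambda(h)=\prod_j\big(1+h(t_j)\big)\frac{f\big(T_j+\int_{t_{j-1}}^{t_j}h\big)}{f(T_j)} .
$$

For real $\theta$, a change of variables shows that $\Lambda(h)$ is the $\mathsf P$-density of the points $\Phi^{-1}(t_j)$, where $\Phi(t)=t+\int_0^th$. These are the observation times under the spot variance $1+h$. The same holds conditionally on the points in $(-\infty,0]$.

Call $\xi$ *local* if, for some $a$, it depends only on the endpoints of the spacings in $\mathcal J_a$, and its conditional mean given the points in $(-\infty,0]$ is zero. Thus $\Lambda(h)-1$ is local for real $\theta$.

**Lemma 4.1.**

*(a) For all $a,K>0$ and $\beta<1/2$, we have $\mathsf E\prod_{j\in\mathcal J_a}Ke^{\beta(T_j+1/T_j)}<\infty$.*

*(b) For $g\in\mathcal D$, the map $\theta\mapsto\Lambda(\theta g)$ is holomorphic in the unit disc. For each $r<1$ there is $q>2$ with $\sup_{|\theta|\le r}|\Lambda(\theta g)|\in L^q$.*

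*(c) If $\xi\in L^q$ is local and $q>2$, then $\|\int_0^L\xi_x\,dx\|_2\le K_{a,q}\sqrt L\,\|\xi\|_q$ for all $L$.*

**Proof.** (a) By (2.1), the function $\tilde f=Ke^{\beta(t+1/t)}f$ has finite mass and a finite first moment. Splitting according to the number of points in $[0,a]$ bounds the expectation by

$$
\int t\tilde f+a\Big(\int\tilde f\Big)^2\sum_{k\ge0}\tilde f^{*k}([0,a]).
$$

The $k$-th summand is at most $e^{sa}(\int e^{-st}\tilde f)^k$, which is summable for large $s$.

(b) Let $g$ be supported in $[0,a]$. For $0\le s\le t\wedge a$ and $|\theta|\le r$ we claim that

$$
|f(t+\theta s)|\le Ke^{\beta/t}f(t),\qquad\beta=\frac r{2(1+r)}<\frac14 .
$$

For $t\le1$, use the second product in (2.1) with $|t+\theta s|\ge(1-r)t$ and $\operatorname{Re}(t+\theta s)^{-1}\ge((1+r)t)^{-1}$. For $t\ge1$, use the first product with $\operatorname{Re}(t+\theta s)\ge\max(1-r,t-a)$. Now apply (a) with $q>2$ such that $q\beta<1/2$.

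(c) For $x>a$, the variable $\xi\,1\{\text{some point lies in }(a,x]\}$ is determined by the points up to $x$. Hence it is orthogonal to $\xi_x$, and Hölder's inequality gives

$$
|\mathsf E\xi\xi_x|\le\|\xi\|_q^2\,\mathsf P(\text{no point in }(a,x])^{1-2/q}.
$$

The right-hand side decays exponentially in $x$. ∎

Define the seminorm $\|\xi\|_*=\limsup_{L\to\infty}L^{-1/2}\|\int_0^L\xi_x\,dx\|_2$. Let $\mathcal T_m$ consist of the finite sums

$$
\xi=\sum_ic_i\,\partial_\theta^{r_i}\Lambda(\theta g_i)\big|_{\theta=0},\qquad c_i\in\mathbb R,\quad g_i\in\mathcal D,\quad1\le r_i\le m. \tag{4.1}
$$

These variables are local, being limits of finite differences. To each such sum attach $d(\xi)=\sum_{i:r_i=1}c_i\int g_i$, and set

$$
\kappa_m=\sup\big\{d(\xi)^2/\|\xi\|_*^2:\ \xi\in\mathcal T_m,\ d(\xi)\ne0\big\}\in(0,\infty].
$$

**Lemma 4.2.** *We have $\kappa_1\ge1/I$, $\kappa_2>1/I$ and $\sup_m\kappa_m\ge2/3$.*

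**Proof.** For centred $\psi\in L^2(f)$ put $\Sigma_L(\psi)=\sum_{j:t_{j-1}\in[0,L]}\psi(T_j)$. Wald's identity gives $\mathsf E\Sigma_L(\psi)^2=L\|\psi\|^2$.

Suppose that $\xi_x=\sum_jk_j(x)$, where $k_j$ vanishes outside $[t_{j-1}-a,t_j]$ and satisfies $\int k_j=\psi(T_j)$ and $\int|k_j|\le K(T_j+1/T_j)$. Only spacings which meet $[0,a]$ or $[L,L+a]$ contribute to the following difference, so Lemma 4.1(a) yields

$$
\sup_L\Big\|\int_0^L\xi_x\,dx-\Sigma_L(\psi)\Big\|_2<\infty,\qquad\text{and hence}\qquad\|\xi\|_*=\|\psi\|. \tag{4.2}
$$

*First order.* Fix $g\in\mathcal D$ with $\int g=1$ and support in $[0,a]$. Let $\xi'$ and $\xi''$ be the first two derivatives of $\Lambda(\theta g)$ at zero. Then $\xi'$ has the above form with

$$
k_j(x)=g(t_j-x)+\frac{f'}f(T_j)\int_{t_{j-1}}^{t_j}g(y-x)\,dy,\qquad\psi=\ell .
$$

Thus $\|\xi'\|_*^2=I$ and $d(\xi')=1$, so $\kappa_1\ge1/I$.

*Second order.* Put $G(s)=\int_{-\infty}^sg$, and let $\Psi_\theta$ be the inverse of $s\mapsto s+\theta G(s)$. At $\theta=0$ we have $\partial_\theta\Psi_\theta=-G$ and $\partial^2_\theta\Psi_\theta=2gG$. For $0\le x\le L-a$, Campbell's formula gives

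$$
\mathsf E\big[\Lambda(\theta g)_x\Sigma_L(\ell)\big]=\int_{-x}^\infty E\,\ell\big(\Psi_\theta(s+T)-\Psi_\theta(s)\big)\,ds .
$$

The upper limit could be extended to infinity because the integrand equals $E\ell(T)=0$ for $s\ge a+\theta$. The bounds after (2.3) allow us to differentiate twice:

$$
\mathsf E\big[\xi''_x\Sigma_L(\ell)\big]=\int_{-x}^\infty E\Big[\ell''(T)\big(G(s+T)-G(s)\big)^2+2\ell'(T)\big((gG)(s+T)-(gG)(s)\big)\Big]ds .
$$

The second summand integrates to zero over the real line. As $x\to\infty$ the expression therefore tends to

$$
c_0=\int_{\mathbb R}E\big[\ell''(T)(G(s+T)-G(s))^2\big]\,ds>0 .
$$

The range $L-a<x\le L$ contributes $O(\sqrt L)$ to the integral over $x\in[0,L]$. With (4.2) we obtain

$$
\|\xi'-t\xi''\|_*^2\le I-2tc_0+t^2\|\xi''\|_*^2 .
$$

This is smaller than $I$ for small $t>0$, while $d(\xi'-t\xi'')=1$. Hence $\kappa_2>1/I$.

*All orders.* Let $T^\circ$ be the spacing which contains $0$. The likelihood ratio of a pause on $[0,a]$ is

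$$
\Pi^a=1\{\text{no point in }[0,a]\}\,\frac{f(T^\circ-a)}{f(T^\circ)} .
$$

Let $g\uparrow1_{(0,a)}$ within $\mathcal D$ and $\theta\downarrow-1$. By (2.2), the variables $\Lambda(\theta g)$ are bounded by $K^{|\mathcal J_a|}$. They converge almost surely to $\Pi^a$, since a point in $(0,a)$ produces a factor $1+\theta g(t_j)\to0$. By Lemma 4.1(a) they also converge in $L^4$.

For fixed $g$ and $\theta\in(-1,0)$, Lemma 4.1(b) and Cauchy's estimates show that the Taylor series of $\Lambda(\theta g)-1$ at zero converges in some $L^q$ with $q>2$. Its partial sums lie in $\bigcup_m\mathcal T_m$ and have $d=\theta\int g$. By Lemma 4.1(c),

$$
\Pi^a-1\ \text{ is a }\|\cdot\|_*\text{-limit of elements }\xi\in\textstyle\bigcup_m\mathcal T_m\text{ with }d(\xi)\to-a. \tag{4.3}
$$

Moreover, (4.2) applies to $\Pi^a-1$ with

$$
k_j(x)=1_{(t_{j-1},t_j-a)}(x)\frac{f(T_j-a)}{f(T_j)}-1_{(t_{j-1},t_j]}(x),\qquad\psi_a(t)=\frac{f_1(t-a)-f_1(t)}{f(t)} .
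$$

Note that $\langle\psi_a,1\rangle=0$ and $\langle\psi_a,t\rangle=a$. For every non-zero finite linear combination $\psi$ of the $\psi_a$, (4.2) and (4.3) thus give

$$
\sup_m\kappa_m\ge\langle\psi,t-1\rangle^2/\|\psi\|^2. \tag{4.4}
$$

It remains to show that $t-1$ lies in the closed span of the $\psi_a$, for then (4.4) yields the bound $\|t-1\|^2=2/3$. We claim that

$$
t-1=\int_0^\infty\psi_a\,\nu(da)\quad\text{in }L^2(f),\qquad\nu(da)=\sum_{j\ge1}\pi^2j^2e^{-\pi^2j^2a/2}\,da. \tag{4.5}
$$

From $f_1(t-a)-f_1(t)=-\int_0^af_1'(t-s)\,ds$ and (2.2) we get $\|\psi_a\|\le a\sqrt I\,e^{\pi^2a/16}$. This bound is $\nu$-integrable, so the integral in (4.5) converges in norm.

With $z=\sqrt{2s}$, the partial fraction expansion of $\coth$ gives $\int(1-e^{-sa})\nu(da)=z\coth z-1$. The Laplace transform of $f_1$ is $\hat f_1(s)=\sinh z/(z\cosh^2z)$. Therefore

$$
\int\langle\psi_a,e^{-st}\rangle\,\nu(da)=(1-z\coth z)\hat f_1(s)=\hat f_1(s)-\frac1{\cosh z}=\langle t-1,e^{-st}\rangle .
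$$

Uniqueness of Laplace transforms proves (4.5). ∎

### 4.2 A lower bound for the continuous part

We use the van Trees inequality (Gill and Levit, 1995). Suppose a family of densities is smooth in $u\in[-\bar u,\bar u]$ and has Fisher information at most $\bar I$. Then, under the prior density $\bar u^{-1}\cos^2(\pi u/(2\bar u))$, every estimator of $u$ has quadratic Bayes risk at least $(\bar I+\pi^2/\bar u^2)^{-1}$.

**Lemma 4.3.** *Let $\mu=0$, $2mH<1$, $v_0\in\mathcal V_H$, $M>0$, and let $\xi\in\mathcal T_m$ have $d=d(\xi)\neq0$. There are priors on $v$, supported in $C^H$-balls around $v_0$ with radii tending to zero, such that any functions $\widehat C_n$ of the data and of the whole path of $J$ satisfy*

$$
\liminf_nE\Big[n\big(\widehat C_n-C(v)\big)^2\wedge\frac M4\Big]\ge\Big(\frac{\|\xi\|_*^2}{d^2C(v_0)}+\frac{16\pi^2}M\Big)^{-1}.
$$

*The expectation includes the prior.*

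**Proof.** Write $C_0=C(v_0)$. We consider functions $v(t)=v_0(t)\,w(n\int_0^tv_0)$. In the clock $n\int_0^tv_0$, the process $X/\epsilon_n$ lives on $[0,nC_0]$, has spot variance $w$, and is observed on the grid $\mathbb Z$. We work in this clock.

*The prior.* Choose $H<\varkappa<1/(2m)$ and set $\delta_n=n^{-\varkappa}$. Replace every derivative in (4.1) by the forward difference of the same order with step $\delta_n$. The result has the form

$$
\xi^n=\sum_{i=0}^{i_0}b_i\Lambda(h_i),\qquad h_0=0,\qquad\sum_ib_i=0,\qquad|b_i|\le K\delta_n^{-m},
$$

with $i_0$ fixed. The $h_i$ are supported in a fixed interval $[0,a]$ and satisfy $|h_i|+|h_i'|\le K\delta_n$. Lemma 4.1(b) gives $\|\xi^n-\xi\|_q\to0$ for some $q>2$. Differences of order two or more annihilate linear functions, so $\sum_ib_i\int h_i=d$.

Let $L=\log^3n$ and $R=\log^2n$. Divide the time axis into blocks of length $L+a+2R$, and put $w=1$ on the incomplete last block. The first and last $R$ time units of a block are its *buffers*.

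Set $\varpi_0=1-1/\log n$ and $\varpi_i=1/(i_0\log n)$ for $i\ge1$. Define

$$
\beta_i=Ln^{-1/2}b_i/\varpi_i,\qquad\text{so that}\qquad\max_i|\beta_i|\le Kn^{m\varkappa-1/2}\log^4n\to0 .
$$

Draw $u$ from the prior above, with $\bar u=\sqrt M/(4|d|C_0)$. Given $u$, draw a mark $(i,x)$ independently for each block. The index $i$ has probability $\varpi_i(1+u\beta_i)$, and $x$ is independent of $i$ and uniform on $[0,L]$. Measuring time from the start of the block, put $w=1+h_i(\cdot-R-x)$ there. All draws are independent of $(W,J)$.

Since $|w-1|+|w'|\le K\delta_n$, we have $\|v-v_0\|_H\le K\delta_nn^H\to0$. There are $(1+o(1))nC_0/L$ blocks, and they are independent given $u$. Hence, for constants $e_n$,

$$
\sqrt n\,C(v)=n^{-1/2}\int_0^{nC_0}w=e_n+udC_0+o_{L^2}(1). \tag{4.6}
$$

*The information on $u$.* Reveal the values of $X$ at the ends of all blocks. Let $\mathcal G_k$ be generated by $J$ and by everything observed or revealed up to the end of block $k$. Given $\mathcal G_{k-1}$, the law of the new information depends on the marks only through the mark of block $k$.

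The likelihood ratio of $u$ against $0$ is therefore $\prod_k(1+us_k)$, where $s_k$ is the conditional expectation of $\beta_i$ in block $k$, given $\mathcal G_k$, under $u=0$. The summands of the score are martingale differences. Uniformly in $|u|\le\bar u$, the Fisher information is thus at most

$$
(1+o(1))\sum_kE_u\,E_0[s_k^2\mid\mathcal G_{k-1}]. \tag{4.7}
$$

Call a block *good* if it contains no jump and the last observation at its start lies on the grid. This property is $\mathcal G_{k-1}$-measurable. A block can be bad only if it or its predecessor contains a jump, or if its predecessor contains no observation. The expected number of bad blocks is bounded, so they contribute $O(\max\beta_i^2)=o(1)$ to (4.7).

In a good block, let $\Omega_k$ be the event that the left buffer contains at least two observations and the right buffer at least one. We have $w=1$ on the buffers. Hence $\Omega_k^c$ has conditional probability at most $Ke^{-R/K}$ under every mark, and these events contribute $o(1)$ in total.

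On $\Omega_k$, the likelihood ratio of the mark $(i,x)$ against $w\equiv1$ is exactly $\Lambda(h_i)_{R+x}$. Indeed, the first and last incomplete spacings do not meet the perturbation, and the exit sides are independent of the times. By Bayes' formula,

$$
s_k=\frac{n^{-1/2}\int_0^L\xi^n_{R+x}\,dx}{\sum_i\varpi_iL^{-1}\int_0^L\Lambda(h_i)_{R+x}\,dx}\qquad\text{on }\Omega_k .
$$

The denominator is the density of the mixture with respect to the law under $w\equiv1$, and it is at least $\varpi_0$.

Under $w\equiv1$, condition also on the first observation time $t'$ of the block. On $\Omega_k$, the last observation time $t''$ of the left buffer and the next spacing $y$ have joint density at most $\mathsf r(t''-t')f(y)$ on $\{t''\le R<t''+y\}$. Under $\mathsf P$ the corresponding density is $f(y)$. Later spacings have the same law in both cases. Since $\mathsf r\le1$, Lemma 4.1(c) applied to $\xi^n-\xi$ gives

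$$
E_0[s_k^21_{\Omega_k}\mid\mathcal G_{k-1}]\le\frac1{\varpi_0n}\Big\|\int_0^L\xi^n_x\,dx\Big\|_2^2\le\frac Ln\big(\|\xi\|_*^2+o(1)\big).
$$

Thus (4.7) is at most $C_0\|\xi\|_*^2+o(1)$.

*Conclusion.* Let $\hat u$ be the projection of $(\sqrt n\,\widehat C_n-e_n)/(dC_0)$ onto $[-\bar u,\bar u]$. By (4.6) and the choice of $\bar u$,

$$
|d|C_0\,|\hat u-u|\le\min\big(\sqrt n\,|\widehat C_n-C(v)|,\ \sqrt M/2\big)+o_{L^2}(1).
$$

The van Trees inequality now gives the claim. ∎

### 4.3 Proof of Theorem 3.2

Let $Y_p=\epsilon_n^{-1}(X_{S_p-}-X_{\tau^-(S_p)})$, where $\tau^-(S_p)$ is the last observation time before $S_p$. Then $|Y_p|\le1$.

Lemma 4.2 of Vetter and Zwingmann (2016) states that, for a Brownian motion started on the grid, the rescaled displacement since the last observation converges in law to $\eta_1$. By scaling, this holds whenever the elapsed variance divided by $\epsilon_n^2$ tends to infinity. Given $J$, apply it from the first observation after each jump and condition successively. It follows that the $Y_p$ converge jointly to the $\eta_p$. This convergence, and every error term in the proof of (i), is uniform over $v$ in a small uniform neighbourhood of $v_0$.

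*Part (i).* Put $\bar\Delta_p=\Delta X_{S_p}+\epsilon_nY_p$. Let $\Omega'$ be the event that, for every $S_p\le1$, we have $|\bar\Delta_p|>\epsilon_n$ and the last observation before $S_p$ lies on the grid and is not earlier than $S_{p-1}$, where $S_0=0$. Its probability tends to one. On $\Omega'$ each jump causes an observation, with increment $\bar\Delta_p$.

Let $\widehat C_n$ be $\widehat Q_n$ minus the squared observed increments which end at jump times. On $\Omega'$,

$$
\sqrt n\big(\widehat Q_n-[X,X]_1\big)=A_n+B_n-\epsilon_n\sum_pY_p^2,
$$

where $A_n=\sqrt n(\widehat C_n-C(v))$ and $B_n=2\sum_p\bar\Delta_pY_p$. We know that $B_n\to V$ in law.

Given the past, $\bar\Delta_p$ has density $\varphi(\cdot-\epsilon_nY_p)$. Replace this density by $\varphi$ at each jump. By coupling, the law of the path changes in total variation by at most $\lambda\sup_{|y|\le\epsilon_n}\int|\varphi(\cdot-y)-\varphi|$, which tends to zero.

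Under the modified law, condition on all $(S_p,\bar\Delta_p)$. On $\Omega'\cap\{\tau^-(S_p)=\tau_j\}$, reflect the increments of $W$ between the stopping time $\tau_j$ and $S_p$. This preserves the law and the event. It leaves the data unchanged and turns $Y_p$ into $-Y_p$. Summing over $j$ and treating each $p$ in turn, we find that the laws of $(A_n,B_n)$ and $(A_n,-B_n)$ differ by $o(1)$ in total variation.

For real $A$ and $B$,

$$
\tfrac12\big[(A+B)^2\wedge M+(A-B)^2\wedge M\big]\ge(A^2+B^2)\wedge\tfrac M2\ge A^2\wedge\tfrac M4+B^2\wedge\tfrac M4 .
$$

Consequently,

$$
R_{n,M}(v)\ge E_v\big[A_n^2\wedge\tfrac M4\big]+E\big[V^2\wedge\tfrac M4\big]-o(1).
$$

Integrate over the prior of Lemma 4.3 and take the supremum over $\xi\in\mathcal T_m$. This proves (i).

*Part (ii).* For fixed $n$, the function $R_{n,M}$ is continuous on $\mathcal V_H$. To see this, condition on $J$ and add the values $X_{S_p-}$ to the data. The resulting density is a finite product of Brownian exit densities, killed transition densities and a survival probability, all evaluated at integrals of $v$, and of values of $v$. It is pointwise continuous in $v$, so Scheffé's lemma applies.

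Hence the sets

$$
\{v\in\mathcal V_H:\ R_{n,M}(v)\le r_M(v)-1/k\ \text{ for all }n\ge n_0\},\qquad k,M,n_0\in\mathbb N,
$$

are closed. By (i) and the continuity of $r_M$, they have empty interior. Their union is meagre, which proves (ii).

The set $\mathcal V_H$ is open in a Banach space, so by Baire's theorem some $v$ lies outside this union. If (3.1) holds on $\mathcal V_H$, then $E[Z_\gamma^2\wedge M]\ge r_M(v)$ for this $v$ and all $M\in\mathbb N$. Letting $M\to\infty$ gives $\gamma\ge\kappa_m$. Therefore

$$
\gamma(H)\ge\kappa_m\qquad\text{whenever }2mH<1. \tag{4.8}
$$

By (1.1) we have $\gamma(0)\le2/3$, so $\kappa_m\le2/3$ for all $m$. Lemma 4.2 gives the remaining properties of the constants. ∎

### 4.4 Proof of Theorem 3.3

We add a control variate to realized variance. From now on $T_1,T_2,\dots$ are independent with density $f$, and $t_j=T_1+\dots+T_j$. For fixed $K_0$, consider functions $\alpha:[0,\infty)\to[1/K_0,K_0]$ with

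$$
|\alpha(s)-\alpha(s')|\le K_0(|s-s'|/n)^H,
$$

and put $D_j=\int_{t_{j-1}}^{t_j}\alpha$.

**Lemma 4.4.** *For $0<H<1/2$ there are an integer $k$, a bounded function $\phi$ on $(0,\infty)^k$ and bounded statistics $U_j=U_j^n(D_1,\dots,D_{j+k})$ with the following properties. The variables $\phi_j=\phi(T_{j+1},\dots,T_{j+k})$ are centred, and for every $K_0$,*

$$
\max_{N\le K_0n}\Big|\sum_{j=0}^{N-1}(U_j-\phi_j)\Big|=o_P(\sqrt n)\quad\text{uniformly in }\alpha. \tag{4.9}
$$

*The sequence $\zeta_j=1-T_{j+1}+\phi_j$ has long-run variance $\gamma=\lim N^{-1}\operatorname{Var}\sum_{j<N}\zeta_j<2/3$. If $H>1/4$, then $\gamma$ can be made arbitrarily close to $1/I$.*

**Proof.** Let $\mathcal F_j=\sigma(T_1,\dots,T_j)$. We twice use the following fact. If $\vartheta_j$ is $\mathcal F_{j+k}$-measurable with $\max_jE\vartheta_j^2\to0$, then the partial sums of $\vartheta_j-E[\vartheta_j\mid\mathcal F_j]$ up to $K_0n$ are uniformly $o_P(\sqrt n)$. This follows by splitting them into $k$ martingales and applying Doob's inequality.

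*The case $H>1/4$.* The function $t-1+\ell/I$ is orthogonal to $\ell$. Choose $\chi\in C_c^\infty(\mathbb R)$ such that $\chi\circ\log$ is close to it in $L^2(f)$ and is also orthogonal to $\ell$. Then $\operatorname{Var}(1-T+\chi(\log T))$ is close to $1/I$. By integration by parts, $\bar\chi(y)=E\chi(\log T-y)$ satisfies $\bar\chi'(0)=0$. Define

$$
\phi(x_1,\dots,x_k)=\chi\Big(\log x_k-\frac1{k-1}\sum_{i<k}\log x_i+E\log T\Big)-\bar e_k,
$$

where $\bar e_k$ centres $\phi_j$, and put $U_j=\phi(D_{j+1},\dots,D_{j+k})$.

With $y_j=(k-1)^{-1}\sum_{i<k}\log T_{j+i}-E\log T$, we can write

$$
\phi_j=\big[\chi(\log T_{j+k})-\bar\chi(0)\big]+\big[\bar\chi(y_j)-\bar e_k\big]+M_j .
$$

The $M_j$ are martingale differences with variance $O(1/k)$. The second bracket is $k$-dependent, and its variance is $O(k^{-2})$ because $\bar\chi'(0)=0$. Both sequences have long-run variance $O(1/k)$. So $\gamma$ is close to $1/I$ for large $k$, and we fix such a $k$.

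Put $\omega=\log\alpha$. A second-order expansion gives

$$
\log D_j=\log T_j+\int_0^1\omega(t_{j-1}+yT_j)\,dy+O(n^{-2H}T_j^{2H}).
$$

The function $\phi$ is scale invariant and has bounded first and second derivatives in the variables $\log x_i$. Denote the first derivatives by $\phi^{(i)}$. Then $U_j-\phi_j=\vartheta_j+O(n^{-2H}(t_{j+k}-t_j)^{2H})$, where

$$
\vartheta_j=\sum_{i=1}^k\phi^{(i)}(T_{j+1},\dots,T_{j+k})\int_0^1\big[\omega(t_{j+i-1}+yT_{j+i})-\omega(t_j)\big]dy .
$$

The remainders add up to $O_P(n^{1-2H})=o_P(\sqrt n)$, and $E\vartheta_j^2\le Kn^{-2H}$. It remains to sum the conditional means $E[\vartheta_j\mid\mathcal F_j]=b(t_j)$. Here

$$
b(s)=\int\big(\omega(s+y)-\omega(s)\big)\,\varsigma(dy)
$$

for a fixed finite signed measure $\varsigma$ on $[0,\infty)$ with a finite first absolute moment. Hence $|b|\le Kn^{-H}$, and $|\int_0^sb|\le K$ for all $s$ because $\omega$ is bounded. Put

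$$
P(s)=\int_0^sb-b(s)+\int_0^\infty b(s+y)(1-\mathsf r(y))\,dy .
$$

By (2.4), the function $P$ is bounded and $|P(s+t)-P(s)|\le Kn^{-H}(1+t)$. The renewal equation $\mathsf r=f+f*\mathsf r$ gives $EP(s+T)-P(s)=b(s)$. Thus $\sum_{j<N}b(t_j)$ equals $P(t_N)-P(0)$ minus a martingale whose increments have variance $O(n^{-2H})$. This proves (4.9).

*The case $H\le1/4$.* Fix an integer $m\ge1/H$, and let $F_i$ be the distribution function of $t_i$. Expanding $\cosh^{-i}z$ gives

$$
F_i(x)=2^i\sum_{j\ge0}\binom{-i}j\operatorname{erfc}\Big(\frac{i+2j}{\sqrt{2x}}\Big).
$$

As $y\to\infty$, the $r$-th derivative of $\operatorname{erfc}(y/\sqrt{2x})$ at $x=1$ is asymptotic to $(y^2/2)^r\operatorname{erfc}(y/\sqrt2)$. In $F_i^{(r)}(1)$, the terms with $j\ge1$ therefore have relative size at most $K\sum_{j\ge1}(1+2j)^{2r}i^je^{-2ij}$, which tends to zero as $i\to\infty$. Hence

$$
F_i^{(r)}(1)\sim(i^2/2)^rF_i(1),\qquad\text{whereas}\qquad a_i:=E\big[(i-t_i)1\{t_i\le1\}\big]\sim iF_i(1).
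$$

The sequences $(F_i^{(r)}(1))_i$ for $0\le r\le m$ and $(a_i)_i$ have different orders of growth, so they are linearly independent. We can therefore find $k$ and $c_1,\dots,c_k$ with

$$
\sum_ic_iF_i^{(r)}(1)=0\quad(0\le r\le m),\qquad\sum_ic_ia_i<0. \tag{4.10}
$$

Put $\phi(x)=\sum_ic_i1\{x_1+\dots+x_i\le1\}$. Then $\phi_j$ is centred and $\gamma=\frac23+2\sum c_ia_i+O(\max c_i^2)$. After multiplying all $c_i$ by a small positive number, we have $\gamma<2/3$.

Let $l_n=\lceil n^{1/3}\rceil$. For $j<l_n$ put $U_j=0$, which costs $o(\sqrt n)$ in (4.9). For $j\ge l_n$, let $\bar D_j$ be the mean of $D_{j-l_n+1},\dots,D_j$ and put

$$
U_j=\phi(D_{j+1}/\bar D_j,\dots,D_{j+k}/\bar D_j).
$$

Define the $\mathcal F_j$-measurable variable $x_j$ by $\int_{t_j}^{t_j+x_j}\alpha=\bar D_j$. Then $U_j=\sum_ic_i1\{t_{j+i}-t_j\le x_j\}$. With $\bar T_j=(t_j-t_{j-l_n})/l_n$, the conditions on $\alpha$ give $|x_j-\bar T_j|\le K\bar T_j(l_n\bar T_j/n)^H$. Hence, for every $q\ge1$,

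$$
(E|x_j-1|^q)^{1/q}\le K_q\big(l_n^{-1/2}+(l_n/n)^H\big)\le K_qn^{-2H/3}.
$$

Each derivative of each $F_i$ is bounded. So $E(U_j-\phi_j)^2\le KE|x_j-1|\to0$, and (4.10) yields

$$
\big|E[U_j-\phi_j\mid\mathcal F_j]\big|=\Big|\sum_ic_iF_i(x_j)\Big|\le K|x_j-1|^{m+1}.
$$

These conditional means add up to $O_P(n^{1-2H(m+1)/3})=O_P(n^{1/3})$, which proves (4.9). ∎

We can now define the estimator. A *run* is a maximal string of consecutive observations on the grid. For a run with $N$ durations, compute $U_0,\dots,U_{N-k}$ from $n$ times these durations. Let $\widehat Q_n$ be $RV_n$ plus $n^{-1}$ times the sum of all these statistics over all runs.

Assume first that $\mu=0$, and condition on $J$. Let $\Gamma$ be the number of jumps, and put $S_0=0$ and $S_{\Gamma+1}=1$. With probability tending to one, every jump causes an observation off the grid, and each interval $[S_p,S_{p+1})$ contains exactly one run.

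In the clock $n\int_0^tv_n$, this run covers its interval up to end pieces of length $O_P(1)$. Its durations in this clock are the first $N_p$ terms of an i.i.d. sequence with density $f$, obtained by continuing the Brownian motion independently after $S_{p+1}$. This sequence is independent of everything before the run, and $N_p/n\to C_p:=\int_{S_p}^{S_{p+1}}v$ in probability.

The calendar durations, multiplied by $n$, have the form $D_j$. Here $\alpha$ is $1/v_n$ read in the new clock from the start of the run, and extended as a constant. Since (4.9) is uniform in $\alpha$,

$$
\sqrt n\big(\widehat Q_n-[X,X]_1\big)=\sum_{p=0}^\Gamma n^{-1/2}\sum_{j<N_p}\zeta_j^{(p)}+2\sum_{p=1}^\Gamma\Delta X_{S_p}Y_p+o_P(1).
$$

Fix $\delta>0$ and replace $N_p$ by $N_p'=\lfloor(1-\delta)nC_p\rfloor$. By the maximal inequality for $k$-dependent sums, the error is $O_P(\sqrt\delta)$ as $n\to\infty$.

In the new clock, the distance from observation number $N_p'+k$ of the run to $S_{p+1}$ tends to infinity. By the strong Markov property and the lemma quoted in Section 4.3, $Y_{p+1}$ is asymptotically distributed as $\eta_{p+1}$ and independent of the past at that observation. Condition successively, apply the central limit theorem for $k$-dependent sequences, and let $\delta\to0$. This gives (3.1).

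Finally we include the drift. Write the continuous martingale part as $\widetilde W(\int_0^tv_n)$, with one Brownian motion $\widetilde W$ for all $n$. Within a run, the signs of the increments are i.i.d., symmetric and independent of the durations. The rescaled random walks formed by the first $N_p'$ signs of each run recover $\widetilde W$ on $[0,C(v)]$, up to an error which vanishes as $n\to\infty$ and then $\delta\to0$. Including these walks in the conditioning argument shows that (3.1) holds jointly with $\widetilde W$, and that the limit is independent of $\widetilde W$.

The drift $\mu$ is introduced by the density $\exp(\int g_n\,d\widetilde W-\frac12\int g_n^2)$, where $g_n(\int_0^tv_n)=\mu_t/v_n(t)$ and $g_n=0$ beyond $C(v_n)$. The deterministic functions $g_n$ converge in $L^2$, so these densities converge in $L^1$ to a function of $\widetilde W$. The limit law is therefore unchanged. ∎

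### 4.5 Proof of Theorem 3.1

By (1.1), we have $\gamma(H)\le2/3$ for all $H$. Together with (4.8) and $\kappa_m\to2/3$, this gives (a). Part (b) follows from (4.8) with $m=2$ and Theorem 3.3. Part (c) follows from (4.8) with $m=1$ and Theorem 3.3. ∎

## References

Andersen, T. G., D. Dobrev, and E. Schaumburg (2009). Duration-based volatility estimation. Discussion paper.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Biane, P., J. Pitman, and M. Yor (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. Amer. Math. Soc.* 38, 435–465.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Clément, E., S. Delattre, and A. Gloter (2013). An infinite dimensional convolution theorem with applications to the efficient estimation of the integrated volatility. *Stochastic Process. Appl.* 123, 2500–2521.

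Fukasawa, M. (2010). Realized volatility with stochastic sampling. *Stochastic Process. Appl.* 120, 829–852.

Fukasawa, M. and M. Rosenbaum (2012). Central limit theorems for realized volatility under hitting times of an irregular grid. *Stochastic Process. Appl.* 122, 3901–3920.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. *Stochastic Process. Appl.* 118, 517–559.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Li, Y., P. A. Mykland, E. Renault, L. Zhang, and X. Zheng (2014). Realized volatility when sampling times are possibly endogenous. *Econometric Theory* 30, 580–605.

Li, Y., I. Nolte, and S. Nolte (2018). Asymptotic theory for renewal based high-frequency volatility estimation. Working paper.

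Nolte, I., S. J. Taylor, and X. Zhao (2016). More accurate volatility estimation and forecasts using price durations. Working paper.

Renault, E., C. Sarisoy, and B. J. M. Werker (2017). Efficient estimation of integrated volatility and related processes. *Econometric Theory* 33, 439–478.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Vetter, M. and T. Zwingmann (2016). A note on central limit theorems for quadratic variation in case of endogenous observation times. arXiv:1605.07056.

Waterman, R. P. and B. G. Lindsay (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.
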